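\documentclass[twocolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Partial Price Differentiation for Communication Networks: An Exchange Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A service provider sells a limited resource to groups of users with known logarithmic utilities, using at most $J$ unit prices. The main structural theorem of Li and Huang says that, at an optimum, the served groups that share a price are consecutive in willingness to pay. We give a short proof, valid for every optimal solution: move one group and reset one price. A single inequality shows that such a move raises the revenue whenever two prices are out of order. The same inequality determines the shape of the served market and settles admission control. We then show that a search over all market sizes and consecutive partitions is optimal, and that it can be done in $\mathcal{O}(JI^2)$ real arithmetic operations for $I$ groups. An example shows that stopping at the first feasible market size, as the original pseudocode does, can lose revenue.
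\end{abstract}

\section{Introduction}

A network provider may know many types of users and still wish to maintain only a few prices. It must then decide whom to serve, which types should share a price, and how to divide its resource. Li and Huang \cite{LH} formulated this as the \emph{partial price differentiation} problem. Their polynomial-time method rests on a structural result \cite[Theorem~4]{LH}: an optimal solution splits the served types into intervals, with one price for each.

Their route to this result is long. They solve two water-filling problems and use a three-level decomposition to reach a sum of square roots, which is to be minimized under a threshold constraint. They treat three groups by differentiation and integration, four groups by cases, and the general case by merging groups. This suggests two questions:
\begin{enumerate}
\item Can the interval structure be seen directly in the pricing problem?
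\item How much more is needed to compute optimal prices?
\end{enumerate}

We answer both in the complete information model of \cite{LH}, with logarithmic utilities, linear prices and arbitrary group sizes. The incomplete information results of \cite{LH} are not treated here.
\begin{itemize}
\item \emph{Structure}: Every optimal solution serves an initial segment of the groups, admits these groups in full, and charges them prices that are nondecreasing in willingness to pay (Theorem~\ref{thm:main}). This contains Lemma~2 and Theorem~4 of \cite{LH}. The proof uses no derivatives, multipliers or concavity, and it never computes the optimal prices.
\item \emph{Computation}: Searching all market sizes and consecutive partitions gives an optimal solution (Theorem~\ref{thm:search}). This is the search described in the proof of \cite[Theorem~5]{LH}. The pseudocode in \cite{LH} stops earlier, and Section~\ref{sec:num} shows that its stopping rule must be removed.
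\end{itemize}

The closest earlier arguments concern unconstrained partitioning. Consecutive optimal partitions were studied by Fisher \cite{Fisher} and by Chakravarty, Orlin and Rothblum \cite{COR82,COR85}. Nielsen and Nock \cite{NN} treat one-dimensional Bregman clustering. Such results can replace the analysis of the sum of square roots in \cite{LH}, but they leave both the reduction to that sum and the threshold constraint to be dealt with. Our proof of Theorem~\ref{thm:main} needs none of these three steps (see Section~\ref{sec:conn}). Recently, Jin and Li \cite{JL} bounded the revenue lost by using few prices for scarce inventory. They also use interval price plans, in an auxiliary market whose buyers have linear values and budgets.

Several of our ingredients are borrowed. Testing a partition by moving a single item is a standard device in clustering \cite{Hartigan}. Lemma~\ref{lem:clear} is an inequality form of the single-price formula in \cite[Theorem~2]{LH}, and the idea of adding an unserved group to a cluster is that of \cite[Lemma~3]{LH}. The closed forms in Section~\ref{sub:search} are from \cite{LH}, and the dynamic program is Bellman's \cite{Bellman,NN}. Our contribution is the choice of exchange that leads to inequality (\ref{eq:gain}).

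\section{System Model}

The provider has $S>0$ units of resource. Group $i\in\{1,\dots,I\}$ consists of $N_i\ge1$ users with utility $\theta_i\ln(1+s)$, where $\theta_1>\dots>\theta_I>0$. We call $\theta_i$ the willingness to pay. At unit price $p>0$, a user of group $i$ maximizes its surplus by demanding
\begin{equation*}
d_i(p)=\left(\frac{\theta_i}{p}-1\right)^+ .
\end{equation*}
The provider admits $n_i$ users of group $i$ and charges them $p_i>0$. Given $J\ge 1$, the Partial Price differentiation ($PP$) problem is
\begin{align*}
PP:\quad\text{maximize}\quad&\textstyle\sum_i n_ip_id_i(p_i)\\
\text{subject to}\quad&\textstyle\sum_i n_id_i(p_i)\le S,\\
&n_i\in\{0,\dots,N_i\}\ \text{ for all } i,\\
&|\{p_1,\dots,p_I\}|\le J.
\end{align*}

As in \cite{LH}, group $i$ is \emph{effective} if $n_id_i(p_i)>0$, and the effective groups form the \emph{effective market}. A \emph{cluster} is the nonempty set of all effective groups that pay a given price. When we modify a solution, we first give each ineffective group $n_i=0$. It can then be assigned any price in use, so it places no restriction on the modification.

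The maximum revenue $R^*$ is attained. Indeed, no admitted user can be offered a price below $\theta_I/(S+1)$, and prices of $\theta_1$ or more sell nothing. We may therefore confine the prices to $[\theta_I/(S+1),\theta_1]$, which makes the feasible set compact. Clearly $R^*>0$.

\section{Single Pricing}

We need only one fact about users who share a price.

\begin{lemma}\label{lem:clear}
Consider $n\ge1$ users with total willingness to pay $T$. For every $s>0$ there is a price $q$ at which their total demand is $s$, and
$$q\ge \frac{T}{s+n}.$$
Equality holds if all of them have positive demand at $q$.
\end{lemma}
\begin{IEEEproof}
The total demand falls continuously from $\infty$ to $0$ as the price rises, so it equals $s$ at some $q$. Dropping the positive parts gives $s\ge T/q-n$, with equality if all demands are positive.
\end{IEEEproof}

The bound remains true when some users are priced out. Thus we never have to track who keeps buying after a price is reset.

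\section{Partial Price Differentiation}

\subsection{Structure of Optimal Solutions}

\begin{theorem}\label{thm:main}
In every optimal solution of the $PP$ problem:
\begin{enumerate}
\item the effective market is $\{1,\dots,K\}$ for some $K$, and $n_i=N_i$ for all $i\le K$;
\item $p_1\ge p_2\ge\dots\ge p_K$.
\end{enumerate}
In particular, each cluster consists of consecutive groups.
\end{theorem}

The idea is to compare a group's demand at a high price with the average demand in a cheaper cluster. If it is below that average, the group belongs in the cheaper cluster. If it is above, the group should pay the high price.

\begin{IEEEproof}
Take an optimal solution and a cluster $\mathcal C$ with price $p$, $n$ admitted users and total demand $s$. By Lemma~\ref{lem:clear}, its total willingness to pay is $p(s+n)$.

Consider users whose willingness to pay is $P(d+1)$, where $P>p$ and $d\ge0$. Each of them demands $d$ at price $P$. Move $m$ such users from price $P$ into $\mathcal C$, where a negative $m$ means moving $|m|$ of them from $\mathcal C$ to price $P$. Then reset only the price of $\mathcal C$, so that it buys $s+md$. The total resource sold is unchanged. Provided that $n+m>0$ and $s+md>0$, Lemma~\ref{lem:clear} supplies such a price, and it satisfies
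$$q\ge\frac{p(s+n)+P(md+m)}{s+n+md+m}.$$
The revenue changes by $\Delta=q(s+md)-ps-Pmd$. Substituting the bound on $q$ and expanding gives
\begin{equation}\label{eq:gain}
\Delta\ \ge\ \frac{(P-p)\,m\,(s-nd)}{(s+md)+(n+m)}.
\end{equation}
Hence no feasible move has $m(s-nd)>0$. Each move below leaves every group with a single price and does not increase the number of prices.

1) An unserved user with $\theta_i>p$ buys and pays nothing, exactly as if $P=\theta_i$ and $d=0$. Moving $m>0$ such users into $\mathcal C$ gives $m(s-nd)=ms>0$. So no group of $\mathcal C$ has unadmitted users, and no ineffective group has $\theta_i>p$. This holds for every cluster, while each effective group has willingness to pay above its own price. Part~1 follows.

2) Suppose that $i<k\le K$ and $p_i<p_k$. Let $\mathcal C$ be the cluster of $i$, so that $p=p_i$, and let $P=p_k$. Since $\theta_i>\theta_k>P$, we have $d_i(P)>d_k(P)>0$. Thus at least one of the following holds.
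\begin{itemize}
\item $d_k(P)<s/n$. Move group $k$ into $\mathcal C$, with $m=N_k$ and $d=d_k(P)$.
\item $d_i(P)>s/n$. Move group $i$ to price $P$, with $m=-N_i$ and $d=d_i(P)$. Here $d_i(p)>d>s/n$, so group $i$ is not alone in $\mathcal C$ and $n+m>0$. Also $s\ge N_id_i(p)>N_id$, so $s+md>0$.
\end{itemize}
In either case $m(s-nd)>0$, a contradiction.
\end{IEEEproof}

\subsection{Searching for the Optimal Prices}\label{sub:search}

Let $\boldsymbol a=(\mathcal C^1,\dots,\mathcal C^r)$ be a partition of $\{1,\dots,k\}$ into $r\le J$ nonempty blocks, where $1\le k\le I$ and $k\in\mathcal C^r$. It is \emph{consecutive} if each block is an interval. Let $N^j$ be the number of users in the groups of $\mathcal C^j$, and let $\theta^j$ be their average willingness to pay. Following \cite{LH}, put
\begin{align*}
v(\boldsymbol a)&=\sum_{j=1}^r N^j\sqrt{\theta^j}, &
M_k&=S+\sum_{i=1}^kN_i,\\
\lambda(\boldsymbol a)&=\frac{v(\boldsymbol a)^2}{M_k^2}, &
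R(\boldsymbol a)&=\sum_{i=1}^kN_i\theta_i-\frac{v(\boldsymbol a)^2}{M_k}.
\end{align*}
We call $\boldsymbol a$ \emph{valid} if $\lambda(\boldsymbol a)<\theta_k$. Since $\theta^r\ge\theta_k$, validity follows from the threshold constraint used in \cite{LH}, namely
\begin{equation}\label{eq:threshold}
\theta_k>\sqrt{\theta^r\lambda(\boldsymbol a)}.
\end{equation}

\begin{theorem}\label{thm:search}
The following hold.
\begin{enumerate}
\item Every valid partition has $R(\boldsymbol a)\le R^*$. If equality holds, it is optimal to admit groups $1,\dots,k$ in full and charge $\sqrt{\theta^j\lambda(\boldsymbol a)}$ to block $\mathcal C^j$.
\item Some consecutive partition satisfies (\ref{eq:threshold}) and has $R(\boldsymbol a)=R^*$.
\end{enumerate}
Hence the $PP$ problem is solved by maximizing $R(\boldsymbol a)$ over all $k$ and all valid consecutive partitions, or over just those that satisfy (\ref{eq:threshold}).
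\end{theorem}

\begin{IEEEproof}
Take any partition $\boldsymbol a$ and amounts $s^j>0$ with $\sum_js^j\le S$. Applying Lemma~\ref{lem:clear} to each block gives a feasible solution with prices $q^j$, so
\begin{equation}\label{eq:F}
F(\boldsymbol s):=\sum_j s^j\,\frac{N^j\theta^j}{s^j+N^j}\le\sum_js^jq^j\le R^*.
\end{equation}

1) If $\boldsymbol a$ is valid and $\lambda=\lambda(\boldsymbol a)$, the amounts
\begin{equation}\label{eq:s}
s^j=N^j\left(\sqrt{\theta^j/\lambda}-1\right)
\end{equation}
are positive and sum to $S$. They give $N^j\theta^j/(s^j+N^j)=\sqrt{\theta^j\lambda}$ and $F(\boldsymbol s)=R(\boldsymbol a)$. Thus $R(\boldsymbol a)\le R^*$. Equality in (\ref{eq:F}) forces $q^j=\sqrt{\theta^j\lambda}$ for all $j$, and these prices then earn $R^*$.

2) By Theorem~\ref{thm:main}, the clusters of an optimal solution are fully admitted and form a consecutive partition $\boldsymbol a$ of $\{1,\dots,K\}$. Their demands $s^j>0$ satisfy $F(\boldsymbol s)=R^*$ by the equality case of Lemma~\ref{lem:clear}. By (\ref{eq:F}), they maximize $F$. As $F$ is strictly increasing in each variable, $\sum_js^j=S$. Moreover, the partial derivatives $\theta^j\bigl(N^j/(s^j+N^j)\bigr)^2$ have a common value $\lambda$, since otherwise a small shift of resource would increase $F$. This gives (\ref{eq:s}), and summing over $j$ gives $\lambda=\lambda(\boldsymbol a)$. Hence $R(\boldsymbol a)=F(\boldsymbol s)=R^*$. Finally, group $K$ is effective at price $\sqrt{\theta^r\lambda}$, which is (\ref{eq:threshold}).
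\end{IEEEproof}

A consecutive partition is determined by the right ends of its blocks. There are thus $\sum_{r=1}^J\binom Ir$ candidates, which recovers the $\mathcal O(I^J)$ bound of \cite{LH} for fixed $J$.

The weaker validity test also allows a faster search. For fixed $k$, lowering $v$ raises $R$ and preserves validity. So for each $k$ it suffices to examine one consecutive partition of least $v$. Let $V(k,j)$ be this least value when at most $j$ blocks are allowed. Set $V(0,j)=0$ for $j\ge0$ and $V(k,0)=\infty$ for $k\ge1$. Conditioning on the last block gives
\begin{equation}\label{eq:dp}
V(k,j)=\min_{0\le l<k}\bigl\{V(l,j-1)+c(l,k)\bigr\},
\end{equation}
where $c(l,k)=\bigl(\sum_{l<i\le k}N_i\bigr)^{1/2}\bigl(\sum_{l<i\le k}N_i\theta_i\bigr)^{1/2}$.

\begin{algorithm}[ht]
\caption{Optimal pricing with at most $J$ prices}\label{alg:pp}
\begin{algorithmic}[1]
\State Compute $V(k,j)$ for $k\le I$ and $j\le J$ by (\ref{eq:dp}).
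\State For each $k$, recover a partition $\boldsymbol a_k$ attaining $V(k,J)$.
\State Among the valid $\boldsymbol a_k$, let $\boldsymbol a$ be one with largest $R$.
\State Admit the groups of $\boldsymbol a$ and charge $\sqrt{\theta^j\lambda(\boldsymbol a)}$ to $\mathcal C^j$.
\end{algorithmic}
\end{algorithm}

With prefix sums, each $c(l,k)$ takes constant time. We have proved the following.

\begin{corollary}
Algorithm~\ref{alg:pp} solves the $PP$ problem in $\mathcal O(JI^2)$ operations, counting real arithmetic, comparisons and square roots at unit cost.
\end{corollary}

\section{Connections with Classical Partitioning}\label{sec:conn}

For fixed $k$, the quantity $v(\boldsymbol a)-\sum_{i\le k}N_i\sqrt{\theta_i}$ is the weighted Bregman clustering cost generated by $-\sqrt{x}$. The next statement, which is the first stage of the proof of \cite[Theorem~4]{LH}, is therefore a case of known results \cite{COR82,NN}.

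\begin{corollary}\label{cor:v}
For every $k$ and $J$, the minimum of $v$ over all partitions of $\{1,\dots,k\}$ into at most $J$ blocks is attained by a consecutive partition.
\end{corollary}

The Appendix derives it from Theorem~\ref{thm:search}. Going the other way, from clustering to pricing, takes more work. One must first settle admission, show that the effective market is an initial segment, and solve for the resource allocation, since only then does $v$ appear. One must also show that the revenue formula can still be realized after the groups are rearranged, although some of them may stop buying. In the proof of Theorem~\ref{thm:main}, every step stays within the feasible set of the pricing problem, and (\ref{eq:gain}) handles admission and order together.

\section{Numerical Results}\label{sec:num}

Three examples with $J=2$ explain how our statements relate to those of \cite{LH}. Bars separate the blocks of a partition.

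\subsection{May the search stop at the first feasible market size?}

No. Algorithm~4 of \cite{LH} starts at the effective market size for unrestricted prices. It lowers $k$ only until some consecutive partition satisfies (\ref{eq:threshold}). Take $\boldsymbol\theta=(289,49,9)$, $\boldsymbol N=(1,1,1)$ and $S=7$. The search starts at $k=3$, because $((17+7+3)/10)^2<9$. The partition $(1\,|\,2,3)$ fails (\ref{eq:threshold}), since its lower price exceeds $14$. The partition $(1,2\,|\,3)$ passes, with $v=29$ and lower price $8.7$. The search therefore stops with revenue $347-29^2/10=262.9$.

However, charging $136/3$ to group~1 and $56/3$ to the other two groups sells $43/8+13/8=7$ units and earns $274$. So \cite[Theorem~5]{LH} fails for the printed stopping rule. By Theorem~\ref{thm:search}, it holds for the full enumeration that its proof describes.

\subsection{May the market size be prescribed?}

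In Theorem~\ref{thm:main}, $K$ is the market size of the optimal solution, whatever that size is. One might instead read \cite[Theorem~4]{LH} as allowing any prescribed size $k$. Without constraint (\ref{eq:threshold}), this reading is Corollary~\ref{cor:v}. With the constraint, it is false.

Take $\boldsymbol\theta=(67,6,5,1)$, $\boldsymbol N=(4,1,4,4)$, $S=67$ and $k=4$. In Table~\ref{tab:four}, only one consecutive partition satisfies (\ref{eq:threshold}). The partition $(1,3\,|\,2,4)$ also satisfies it and has smaller $v$. This does not conflict with Theorem~\ref{thm:main}, because serving all four groups is not optimal here.

\begin{table}[ht]
\centering
\caption{A prescribed market size $k=4$}\label{tab:four}
\begin{tabular}{c|c|c|c}
\hline
Partition & $v$ & Price of group 4 & Satisfies (\ref{eq:threshold})\\
\hline
$(1,2,3,4)$ & 62.24 & 3.725 & no\\
$(1\,|\,2,3,4)$ & 49.17 & 1.122 & no\\
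$(1,2\,|\,3,4)$ & 50.87 & 1.101 & no\\
$(1,2,3\,|\,4)$ & 55.44 & 0.693 & yes\\
$(1,3\,|\,2,4)$ & 55.07 & 0.974 & yes\\
\hline
\end{tabular}
\end{table}

\subsection{Does one fixed rearrangement always help?}

The proof of the three-group case in \cite[Lemma~4]{LH} asserts that $v(1,2\,|\,3)<v(1,3\,|\,2)$ always holds. For $\boldsymbol\theta=(9,4,1)$ and $\boldsymbol N=(10,10,1)$, the left side is $\sqrt{2600}+1\approx51.99$ and the right side is $\sqrt{1001}+20\approx51.64$. That step therefore needs repair. The proof of Theorem~\ref{thm:main} avoids the problem by letting the comparison with $s/n$ choose the move.

\section{Conclusion}

For logarithmic utilities under complete information, the interval structure of optimal partial price differentiation follows from one exchange. A group enters or leaves the cheaper of two clusters, and only that cluster's price is reset. The closed-form prices are needed only afterwards, to turn the structure into an algorithm.

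\appendix[Proof of Corollary~\ref{cor:v}]

Consider the $PP$ problem with groups $1,\dots,k$ only, and let $S\to\infty$. For each of the finitely many partitions $\boldsymbol a$ of $\{1,\dots,k\}$ into at most $J$ blocks, $\lambda(\boldsymbol a)\to0$ and $R(\boldsymbol a)\to\sum_{i\le k}N_i\theta_i$. Partitions of shorter initial segments have $R\le\sum_{i<k}N_i\theta_i$. So for large $S$, all the former partitions are valid and have larger $R$ than the latter. By Theorem~\ref{thm:search}, a consecutive partition of $\{1,\dots,k\}$ maximizes $R$ among them. It therefore minimizes $v$, which does not depend on $S$. \hfill$\blacksquare$

\begin{thebibliography}{9}

\bibitem{LH}
S.~Li and J.~Huang, ``Price differentiation for communication networks,'' arXiv:1011.1065. Statement and algorithm numbers refer to the arXiv text with appendices.

\bibitem{Fisher}
W.~D. Fisher, ``On grouping for maximum homogeneity,'' \emph{J. Amer. Statist. Assoc.}, vol.~53, no.~284, pp.~789--798, 1958.

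\bibitem{COR82}
A.~K. Chakravarty, J.~B. Orlin, and U.~G. Rothblum, ``A partitioning problem with additive objective with an application to optimal inventory groupings for joint replenishment,'' \emph{Oper. Res.}, vol.~30, no.~5, pp.~1018--1022, 1982.

\bibitem{COR85}
A.~K. Chakravarty, J.~B. Orlin, and U.~G. Rothblum, ``Consecutive optimizers for a partitioning problem with applications to optimal inventory groupings for joint replenishment,'' \emph{Oper. Res.}, vol.~33, no.~4, pp.~820--834, 1985.

\bibitem{NN}
F.~Nielsen and R.~Nock, ``Optimal interval clustering: Application to Bregman clustering and statistical mixture learning,'' arXiv:1403.2485, 2014.

\bibitem{JL}
Y.~Jin and Y.~Li, ``Coarse price discrimination,'' arXiv:2611.29933, 2026.

\bibitem{Hartigan}
J.~A. Hartigan, \emph{Clustering Algorithms}. New York: Wiley, 1975.

\bibitem{Bellman}
R.~Bellman, ``A note on cluster analysis and dynamic programming,'' \emph{Math. Biosci.}, vol.~18, no.~3--4, pp.~311--312, 1973.

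\end{thebibliography}

\end{document}
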